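# SUBGROUPS DETERMINE THE SAMPLE ORDER OF CONDITIONAL INDEPENDENCE TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conditional independence is often tested under a logistic model for one variable given the conditioning variables, yet the number of parameters does not determine how many observations are needed. We find the sample order, up to a subpolynomial factor, for every logistic model spanned by binary interactions. The coefficients are unknown, and the conditioning bits have an arbitrary unknown distribution. For a set $\mathcal S$ of interactions, detecting a sparse effect of fixed size takes $\nu^{1+o(1)}$ observations. Here $\nu$ is the minimum of $u+\sqrt{u|\mathcal K|}$ over interaction subgroups $\mathcal K$, with $u=1+|\mathcal S\setminus\mathcal K|$. This order is attained by matching on one subgroup and regressing on the remaining interactions. The lower bound holds for all tests and rests on a structure theorem for random submatrices of the Hadamard matrix. As a consequence, we obtain the sample exponent of hierarchical models and of models with interactions of bounded order.

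## 1 INTRODUCTION

A test of conditional independence needs assumptions (Shah & Peters, 2020). For categorical data, a standard assumption is that one of the two tested variables follows a logistic model with a specified list of main effects and interactions. The list is chosen in the hope that a smaller model will need fewer observations.

Counting parameters does not measure this saving. A saturated model with $N$ cells can be tested with about $\sqrt N$ observations, because some observations then share a cell. An unstructured regression model can require as many observations as it has coefficients. Most interaction models lie between these cases, and it has been unclear which of their features a test can exploit.

The binary expansion group intersection network (BEGIN; Zhou & Zhang, 2026) describes conditioning information by groups of binary interactions. Its Max BEGIN test has the optimal sparse sample order when the assignment law is known and the conditioning bits are independent and fair (Anonymous, 2026). That work leaves dependent bits and estimated conditional laws open.

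We remove both assumptions and show that groups govern the answer, even when the model is not a group. Section 3 gives one formula for the sample exponent of every interaction model. Section 4 attains it by matching on a subgroup. Section 5 proves that no test can improve the exponent: with fewer observations, an almost fair coin cannot be distinguished from a deterministic function of the conditioning bits.

## 2 Related work

Canonne et al. (2018) determine the sample order for unrestricted alternatives with binary endpoints and a saturated conditioning variable. Zeng et al. (2024) show that a homogeneous effect across $N$ cells has minimax squared error $N/n^2+1/n$. This corresponds to the case in which our model is a group. For linear regression with unrestricted covariance in dimension $d$, Kong & Valiant (2018) show that distinguishing noise from a noiseless signal takes order $d$ observations. Müller et al. (2025) place the cost of falsifying a general model between its interpolation capacity and the square root of that capacity, with examples at both ends. For conditional independence, we locate every interaction model within the analogous range. The dimension bounds of Blais et al. (2021) concern deterministic alternatives, which satisfy our null.

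Our test combines conditional logistic regression (Breslow & Day, 1980; Chamberlain, 1980) with likelihood-ratio calibration as in Wasserman et al. (2020). The main new result is the converse. It draws on methods for random submatrices (Tropp, 2008), polynomial concentration (Kim & Vu, 2000), code sparsification (Khanna et al., 2024), and moment matching along a hidden direction (Diakonikolas et al., 2017). Abbe et al. (2015) and Luh (2026) give sharper rank thresholds for polynomials of low degree. Our structure theorem allows an arbitrary set of interactions.

## 3 The sample order of an interaction model

**Notation.** We observe $n$ independent copies of $(A,\boldsymbol B,C)$, with $A,C\in\{\pm1\}$ and $\boldsymbol B\in\{\pm1\}^r$. A label $\Gamma\in\mathbb Z_2^r$ gives the interaction $B_\Gamma=\prod_jB_j^{\Gamma_j}$. A subgroup $\mathcal K\subseteq\mathbb Z_2^r$ partitions the states into $|\mathcal K|$ *cells*, on which its interactions are constant.

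We call any set $\mathcal S\subseteq\mathbb Z_2^r$ containing $\mathbf 0$ an *interaction model*. A joint law belongs to the model if, for some real coefficients,

$$\mathbf E[A\mid\boldsymbol B]=\tanh f(\boldsymbol B),\qquad f(\boldsymbol B)=\sum_{\Gamma\in\mathcal S}\theta_\Gamma B_\Gamma. \tag{3.1}$$

This is logistic regression in sign coding. The law of $\boldsymbol B$ and the conditional law of $C$ are unrestricted. The null consists of the laws in the model with $A\perp\!\!\!\perp C\mid\boldsymbol B$.

### 3.1 Sparse alternatives

Write

$$v(\boldsymbol B)=\mathrm{Var}(A\mid\boldsymbol B),\qquad \mathfrak c(\boldsymbol B)=\mathrm{Cov}(A,C\mid\boldsymbol B),\qquad \tau=\mathfrak c/v.$$

The *effect* $\tau\in[-1,1]$ is the slope of $\mathbf E[C\mid A,\boldsymbol B]$ in $A$. Fix a set $\mathcal T$ of $M\ge1$ labels and an integer $h\ge1$. A function is *$h$-sparse* if it combines at most $h$ interactions from $\mathcal T$. The alternative consists of the laws in the model for which some $h$-sparse $g$ satisfies

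$$g(\boldsymbol B)\text{ lies between }0\text{ and }\tau(\boldsymbol B)\text{ almost surely},\qquad \mathbf E[|g(\boldsymbol B)|v(\boldsymbol B)]\ge\rho. \tag{3.2}$$

This includes sparse effects with $\mathbf E|\mathfrak c|\ge\rho$. Since $|\mathfrak c|\le v\le1$, it also includes sparse conditional covariances with $\mathbf E\mathfrak c^2\ge\rho$, the type of alternative used for Max BEGIN.

Let $n^*(\mathcal S)$ be the least $n$ at which some test has level $\alpha$ on the null and power at least $1-\delta$ throughout the alternative.

### 3.2 The main theorem

We call

$$\nu=\nu(\mathcal S)=\min_{\mathcal K}\Big\{u_{\mathcal K}+\sqrt{|\mathcal K|\,u_{\mathcal K}}\Big\},\qquad u_{\mathcal K}=1+|\mathcal S\setminus\mathcal K|, \tag{3.3}$$

the *adjustment number* of the model. The minimum is over all subgroups, which need not lie in $\mathcal S$. Since $|\mathcal K|u_{\mathcal K}\ge|\mathcal S|$ and the trivial subgroup is allowed, $\sqrt{|\mathcal S|}\le\nu\le2|\mathcal S|$.

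**Theorem 3.1 (Sample order).** *Fix $\alpha,\delta,\rho,\varepsilon\in(0,1)$ with $\alpha+\delta<1$. There are positive constants $c_1=c_1(\alpha,\delta,\rho,\varepsilon)$ and $c_2=c_2(\alpha,\delta)$ such that, for all $r,\mathcal S,\mathcal T$, and $h$,*

$$c_1\,\nu^{1-\varepsilon}\ \le\ n^*(\mathcal S)\ \le\ c_2\,\nu\,\frac{h\log(\nu hM/\rho)}{\rho^2}.$$

*In particular, $n^*(\mathcal S)=\nu^{1+o(1)}$ whenever $\nu\to\infty$ and $h\log(2M)=\nu^{o(1)}$.*

When $\mathbf 0\in\mathcal T$, the lower bound holds even if $C$ is also known to follow a logistic model on $\mathcal S$ and the effect is constant.

### 3.3 Examples

1. *Hierarchical models.* Let $\mathcal S=\mathcal K_1\cup\dots\cup\mathcal K_d$ be a union of subgroups with sizes $N_1\ge\dots\ge N_d$, and put $N_{d+1}=1$. Then $\nu$ lies between $1/2$ and $d+1$ times
$$\min_{0\le j\le d}\Big\{N_{j+1}+\sqrt{N_{j+1}\,|\langle\mathcal K_1,\dots,\mathcal K_j\rangle|}\Big\}. \tag{3.4}$$
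For the upper bound, use the generated subgroups. For the lower bound, let $\mathcal K_{j+1}$ be the first group not contained in $\mathcal K$, with $j=d$ if there is none. At least half of that group lies outside $\mathcal K$.

2. *Two intersecting groups.* For $d=2$, (3.4) gives $\nu\asymp(N_1N_2/|\mathcal K_1\cap\mathcal K_2|)^{1/2}$. This is also the order for the saturated model $\langle\mathcal K_1,\mathcal K_2\rangle$. Thus an additive model for two variables with $N$ categories each has the same sample exponent as the full table, although it has $2N-1$ parameters instead of $N^2$.

3. *Several categorical variables.* For an additive model in a fixed number of variables, whose category counts $N_1\ge N_2\ge\cdots$ are powers of two, $\nu\asymp\sqrt{N_1N_2}$. If $N_1=N^2$ and $N_2=N_3=N$, the sample order is $N^{3/2+o(1)}$. The trivial subgroup and the full group both give order $N^2$ in (3.3).

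4. *Interactions of bounded order.* Let $\mathcal S$ contain all products of at most $k\ge1$ bits. A proper subgroup omits some single bit $e_i$, so it contains at most one label from each pair $\{\Gamma,\Gamma\oplus e_i\}$. Hence $u_{\mathcal K}\ge|\mathcal S|/r$, and
$$\min\{|\mathcal S|/r,\,2^{r/2}\}\le\nu\le2\min\{|\mathcal S|,\,2^{r/2}\}.$$
For $k=\lfloor ar\rfloor$ with $0<a\le1/2$, we get $r^{-1}\log_2\nu\to\min\{H(a),1/2\}$, where $H$ is the binary entropy. Restricting the order improves the exponent only when $a$ is below approximately $0.11$.

## 4 Testing by subgroup matching

Fix a subgroup $\mathcal K$. Pair the observations in each cell in order of appearance, and retain the pairs $(i,i')$ with $A_i\ne A_{i'}$. Let $I$ contain their first members. Given $I$ and all conditioning vectors, $A_i$ has mean

$$\pi_i(\theta)=\tanh\{f(\boldsymbol B_i)-f(\boldsymbol B_{i'})\},\qquad i\in I.$$

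The coefficients indexed by $\mathcal K$ cancel.

Let $\Pi$ contain all vectors $(\pi_i(\theta))_{i\in I}$, rounded toward zero to multiples of $n^{-2}$. Let $\mathcal G$ contain the similarly rounded vectors $(g(\boldsymbol B_i))_{i\in I}\in[-1,1]^I$ with $g$ $h$-sparse. Put $\mathcal L(\pi)=\prod_{i\in I}(1+A_i\pi_i)/2$ and

$$T=\frac{\max_{\pi\in\Pi,\,g\in\mathcal G}\ \mathcal L(\pi)\prod_{i\in I}\{1+g_iC_i(A_i-\pi_i)/4\}}{\max_{\pi\in\Pi}\mathcal L(\pi)},\qquad L=M^hn^{4(|\mathcal S\setminus\mathcal K|+h)}.$$

**Theorem 4.1 (Subgroup matching).** *For $n\ge\max\{4,2/\alpha\}$, rejecting when $T\ge2L/\alpha$ has level at most $\alpha$. There is $c_3=c_3(\alpha,\delta)$ such that its power is at least $1-\delta$ on (3.2) whenever*

$$\frac{n^2\rho^2}{n+|\mathcal K|}\ge c_3\log L. \tag{4.1}$$

The left side measures the information in the matched pairs. The right side counts the remaining nuisance coefficients and the sparse search. Appendix A proves the theorem and deduces the upper bound in Theorem 3.1.

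## 5 Optimality of subgroup matching

A test could use near matches, several subgroups, or larger configurations of observations. It could also learn the coefficients from the distribution of $\boldsymbol B$. The lower bound must exclude all these possibilities.

### 5.1 Peeling a random design

Identify a state with its codeword $x\in\mathbb Z_2^r$, and let $\phi(x)=((-1)^{\Gamma^\top x})_{\Gamma\in\mathcal S}$ be its row in the design matrix. Fix probability measures $\mu_1,\dots,\mu_J$ on $\mathcal S$. We call $x_1,\dots,x_n$ *$\kappa$-peelable* if there are levels $j_i\in\{1,\dots,J\}$ such that each $\phi(x_i)$ has squared $L^2(\mu_{j_i})$ distance at least $\kappa$ from

$$\mathrm{span}\{\phi(x_l):l\ne i,\ j_l\ge j_i\}.$$

Every sublist of a peelable list is peelable. Put

$$\lambda=\lceil2\log_2\nu\rceil+2,\qquad b=\frac{\nu}{24\lambda},\qquad \xi=b^{-1/(J+1)}. \tag{5.1}$$

**Theorem 5.1 (Peeling).** *Fix $J\ge3$ and let $\nu\to\infty$. There are a subgroup $G$ of codewords and probability measures $\mu_1,\dots,\mu_J$ on $\mathcal S$ with the following properties.*

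*(a) $|G|\le2^{3\lambda}$, and the interactions in $\mathcal S$ are orthonormal under the uniform law on $G$.*

*(b) Every atom of every $\mu_j$ is at most $\xi$.*

*(c) With probability $1-o(1)$, a list of $\lfloor\xi^2b\rfloor$ independent uniform points of $G$ is $\kappa$-peelable, with $\kappa=(\log\nu)^{-O(1)}$.*

*The implicit constants and rates depend only on $J$.*

The proof in Appendix B counts small configurations whose rows nearly cancel. Each measure separates all remaining points except those in such configurations. The next measure can then concentrate on fewer interactions, because fewer points remain.

**Corollary 5.2 (Rank threshold).** *There is an absolute constant $c_4$ such that, for every law of $\boldsymbol B$, a design matrix with $n\ge c_4\nu$ has linearly dependent rows with probability at least $0.9$. For each fixed $\varepsilon\in(0,1)$, some law of $\boldsymbol B$ makes $\lfloor\nu^{1-\varepsilon}\rfloor$ rows linearly independent with probability $1-o(1)$.*

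### 5.2 Noise and deterministic assignment

Linear independence alone does not give a testing lower bound, because the law of $\boldsymbol B$ and the coefficients must be fixed before sampling. Peeling allows this stronger construction.

**Theorem 5.3 (Indistinguishability).** *Fix $\varepsilon\in(0,1)$ and let $\nu\to\infty$. There are two priors on laws of $(A,\boldsymbol B)$ with the following properties.*

*(a) Under the first, $A=\mathrm{sign}f(\boldsymbol B)$ for a function $f$ spanned by $\mathcal S$ that does not vanish on the support.*

*(b) Under the second, (3.1) holds and $\mathbf Ev(\boldsymbol B)\ge1-o(1)$.*

*(c) For $n\le\nu^{1-\varepsilon}$, the two mixtures of $n$-fold product laws have total variation distance $o(1)$.*

*The rates depend only on $\varepsilon$.*

Appendix C builds $f$ from one Gaussian field per level, with rapidly decreasing amplitudes. Almost all of the law of $\boldsymbol B$ lies where $f$ is near zero. A small additional mass matches moments, so that each observation reveals almost nothing about the fields after its level.

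Theorem 5.3 gives the lower bound in Theorem 3.1. Choose $\Gamma\in\mathcal T$ and set $C=AB_\Gamma$. The laws in (b) have $\tau=B_\Gamma$ and satisfy (3.2) for large $\nu$. Each law in (a) is a limit, as $t\to\infty$, of null laws in which $A$ and $CB_\Gamma$ are conditionally independent with mean $\tanh(tf)$. Rejection probabilities are continuous in the pmf, so a level-$\alpha$ test rejects under (a) with probability at most $\alpha$. By (c), its average power under (b) is at most $\alpha+o(1)<1-\delta$. Bounded values of $\nu$ are absorbed into $c_1$.

## 6 Discussion

The sample exponent of an interaction model depends only on how well a single subgroup covers it. Some large reductions in the parameter count therefore leave the exponent unchanged.

Several questions remain. The bounds differ by a factor $\nu^{o(1)}$, and their dependence on $\rho$ and $h$ is not claimed to be sharp. The hard alternatives have almost deterministic assignment on a vanishing fraction of the population, so a uniform overlap assumption could change the answer. Finally, we have not given efficient algorithms for the minimum in (3.3) or for the statistic $T$.

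## APPENDIX

Appendix A proves the upper bounds. Appendix B proves the peeling theorem, and Appendix C constructs the two priors.

## A PROOF OF THEOREM 4.1

**Reduction to finite families.** Condition on $I$ and all $\boldsymbol B_i$. The pairs $(A_i,C_i)$, $i\in I$, are independent. The mean of $A_i$ is $\pi_i^*=\pi_i(\theta)$, and $\mathbf E[C_i\mid A_i]$ has slope $\tau(\boldsymbol B_i)$. Replace $\pi^*$ by its rounding $\bar\pi$, keeping each law of $C_i$ given $A_i$. This changes the joint law by at most $1/n$ in total variation. The next two steps use the rounded law.

A vector in $\Pi$ is determined by the signs of at most $n^3$ affine functions of $|\mathcal S\setminus\mathcal K|$ coefficients. A collection of $m$ affine functions on $\mathbb R^d$ has at most $(2m+1)^d$ sign patterns. Applying the same count to each of the at most $M^h$ supports of $g$ gives $|\Pi||\mathcal G|\le L$.

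**Level.** Under the null, condition also on the $C_i$. For each $(\pi,g)$, a change of measure gives

$$\mathbf E\Big[\frac{\mathcal L(\pi)}{\mathcal L(\bar\pi)}\prod_{i\in I}\{1+g_iC_i(A_i-\pi_i)/4\}\Big]=1.$$

Thus $\mathbf ET\le L$. The level under the original law is at most $\alpha/2+1/n\le\alpha$.

**Power given the pairs.** Let $g$ satisfy (3.2), let $\bar g$ be its rounded vector, and put

$$V=\sum_{i\in I}g(\boldsymbol B_i)^2(1-\pi_i^{*2}),\qquad \Delta_i=\bar g_iC_i(A_i-\bar\pi_i)/4.$$

Since $\bar g_i$ lies between zero and $\tau(\boldsymbol B_i)$,

$$\mathbf E\Delta_i\ge\bar g_i^2(1-\bar\pi_i^2)/4,\qquad \mathbf E\Delta_i^2=\bar g_i^2(1-\bar\pi_i^2)/16.$$

Also $\sum_i\bar g_i^2(1-\bar\pi_i^2)\ge V-1$. The inequality $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$ gives $\mathbf E\prod_i(1+\Delta_i)^{-1}\le e^{-(V-1)/8}$.

By Markov's inequality, $\max_\pi\mathcal L(\pi)/\mathcal L(\bar\pi)\le4L/\delta$ except with probability $\delta/4$. Under the original law, the conditional probability of not rejecting is therefore at most

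$$\frac1n+\frac\delta4+\frac{8L^2}{\alpha\delta}e^{-(V-1)/8}. \tag{A.1}$$

**Information in the pairs.** Let cell $k$ have probability $p_k$ and count $n_k$. Put $s_k=\mathbf E[|g|v\mid\text{cell }k]\le1$, so that $\sum_kp_ks_k\ge\rho$. For a pair in one cell,

$$\mathbf P(A_i\ne A_{i'}\mid\boldsymbol B_i,\boldsymbol B_{i'})(1-\pi_i^{*2})=\frac{v(\boldsymbol B_i)v(\boldsymbol B_{i'})}{4\mathbf P(A_i\ne A_{i'}\mid\boldsymbol B_i,\boldsymbol B_{i'})}\ge\frac{v(\boldsymbol B_i)v(\boldsymbol B_{i'})}4.$$

Given only the cell labels, the pairs contribute independent terms in $[0,1]$ to $V$. By Cauchy–Schwarz, each term from cell $k$ has mean at least $s_k^2/4$. The conditional mean of $V$ is thus at least $U/4$, where $U=\sum_k\lfloor n_k/2\rfloor s_k^2$.

For an absolute $c>0$, we have $\mathbf E\lfloor n_k/2\rfloor\ge c(np_k)^2/(1+np_k)$. To see this, use $(np_k-1)/2$ as a lower bound when $np_k\ge2$, and $\mathbf P(n_k=2)$ otherwise. Cauchy–Schwarz and the Efron–Stein inequality now give

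$$\mathbf EU\ge\frac{cn^2\rho^2}{n+|\mathcal K|},\qquad \mathrm{Var}\,U\le\mathbf E\sum_{k:\,n_k\text{ even}}n_ks_k^4\le2\mathbf EU. \tag{A.2}$$

The second bound uses the change in $U$ when one observation is deleted. Two applications of Chebyshev's inequality show that $V\ge\mathbf EU/16$ with probability $1-O(1/\mathbf EU)$. With (A.1), this proves the power statement for large $c_3$. □

**The upper bound in Theorem 3.1.** If $\mathcal K$ attains (3.3) and $n\ge\nu$, then

$$\frac{n^2}{n+|\mathcal K|}\ge\frac12\min\Big\{n,\frac{n^2}{|\mathcal K|}\Big\}\ge\frac{n\,u_{\mathcal K}}{2\nu}. \tag{A.3}$$

Moreover, $\log L\le4u_{\mathcal K}h\log(nM)$. Hence (4.1) holds when $n$ is a sufficiently large constant multiple of $\nu h\rho^{-2}\log(\nu hM/\rho)$. □

## B PROOFS OF THEOREM 5.1 AND COROLLARY 5.2

Throughout, $\nu$ is sufficiently large. We write $y\lesssim y'$ for $y\le(\log b)^{O(1)}y'$. The integers $t$ and $Q$ below are bounded in terms of $J$, and implicit constants depend only on $J$. The norm $\|\cdot\|$ of a matrix is its operator norm.

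### B.1 Near matches are rare

The first lemma is the only place where the lower bound uses (3.3). Its first step follows the idea of Chang's lemma (Chang, 2002).

**Lemma B.1.** *There is a subgroup $G$ satisfying Theorem 5.1(a) such that, for uniform $x\in G$, every $y\in\mathbb R^{\mathcal S}$, and $1\le w\le b$,*

$$\mathbf P\{\phi(x)\text{ differs from }y\text{ in at most }w\text{ coordinates}\}\le w/b^2. \tag{B.1}$$

*Proof.* Let $\mathrm{wt}(z)=|\{\Gamma\in\mathcal S:\Gamma^\top z=1\}|$. For uniform $z\in\mathbb Z_2^r$ and $1\le w\le4b$, we claim that

$$\pi:=\mathbf P\{\mathrm{wt}(z)\le w\}\le24\lambda w/\nu^2.$$

We may assume $\pi\ge\nu^{-2}$. Let $\mathcal S'$ contain the labels of $\mathcal S$ with $\mathbf P\{\Gamma^\top z=1\mid\mathrm{wt}(z)\le w\}\le1/(2\lambda)$. These conditional probabilities sum to at most $w$, so $|\mathcal S\setminus\mathcal S'|\le2\lambda w$.

If $j\le\lambda$ labels of $\mathcal S'$ are linearly independent, all are orthogonal to $z$ with probability $2^{-j}$. The conditional union bound shows that this probability is at least $\pi/2$. Since $2^{-\lambda}<\pi/2$, the subgroup $\mathcal K=\langle\mathcal S'\rangle$ has size at most $2/\pi$. Also $u_{\mathcal K}\le3\lambda w\le\nu/2$. Thus (3.3) gives $\nu/2\le(6\lambda w/\pi)^{1/2}$, proving the claim.

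Generate $G$ from $3\lambda$ independent uniform codewords. Each nonempty sum of generators is uniform, so the expected fraction of $G$ with weight at most $w$ is at most $2^{-3\lambda}+\pi\le25\lambda w/\nu^2$. There are at most $\lambda/2$ powers of two in $[1,4b]$. With probability at least $1/2$, the fraction is at most $25\lambda^2w/\nu^2$ for all of them. The probability that some two interactions of $\mathcal S$ agree on $G$ is at most $\nu^42^{-3\lambda}<1/2$. Fix $G$ for which the fraction bounds hold and the interactions are distinct, hence orthonormal.

If both $x$ and $x_0$ satisfy the event in (B.1), then $\mathrm{wt}(x\oplus x_0)\le2w$. Rounding $2w$ up to a power of two bounds its probability by $100\lambda^2w/\nu^2\le w/b^2$. □

Fix this $G$ and put $q=\log_2|G|=O(\log b)$. Taking $w=1$ and $w=b$ in (B.1) shows that $|G|\ge b^2$ and $|\mathcal S|>b$.

Let $X$ contain each point of $G$ independently with probability $p=2\xi^2b/|G|$. We call a translation-invariant family $\mathcal R$ of nonempty subsets of $G$ *$(t,m)$-thin* if its sets have size at most $t$ and

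$$\sum_{R\in\mathcal R}p^{|R|}\lesssim m,\qquad \sum_{R\in\mathcal R,\ R\supsetneq D}p^{|R\setminus D|}\lesssim\xi^2\quad\text{for every }D\ne\varnothing. \tag{B.2}$$

Translation invariance then gives $\sum_{R\in\mathcal R,\,R\ni x}p^{|R|}\lesssim m/|G|$ for each $x$. Write $X(\mathcal R)$ for the union of the sets of $\mathcal R$ contained in $X$.

### B.2 Counting approximate relations

Fix $t$ and $Q$. We call $R\subseteq G$ a *$w$-relation* if $2\le|R|\le t$ and there are nonzero integers $(a_x)_{x\in R}$, with $\sum_x|a_x|\le Q$, such that

$$\Big\|\sum_{x\in R}a_x\phi(x)\Big\|_1\le w,\qquad \Big\|\sum_{x\in D}a_x\phi(x)\Big\|_1>2w\quad\text{for }\varnothing\ne D\subsetneq R.$$

**Lemma B.2.** *For $1\le w\le b$, the $w$-relations form a $(t,\xi^4w)$-thin family.*

*Proof.* Translation multiplies the coordinates of each sum by signs, so the family is invariant.

Fix a nonempty $D$ and a relation $R\supsetneq D$. We first order the $s$ points of $R\setminus D$. Let $y_0$ be the partial sum over $D$, and let $y_j$ also include the first $j$ new points. Given $y_{j-1}$, let $\sigma$ be its coordinatewise sign, with $\mathrm{sign}\,0=0$. The inner product of $\sigma$ with the full sum is at most $w<\|y_{j-1}\|_1/2$. We can therefore choose a remaining point $x_j$ with

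$$|\sigma^\top\phi(x_j)|\ge\|y_{j-1}\|_1/(2Q). \tag{B.3}$$

Now fix $s$ and the coefficients, which have boundedly many possible values, and draw $x_1,\dots,x_s$ independently and uniformly. Let $\mathcal E$ be the event that (B.3) holds at every step, $\|y_j\|_1>2w$ for $j<s$, and $\|y_s\|_1\le w$. Put $e_j=\min\{b,\|y_j\|_1\}$.

The partial sums are integer vectors, so $\|\sigma\|_2^2\le\|y_{j-1}\|_1$. By orthonormality and Chebyshev's inequality, (B.3) has conditional probability at most $4Q^2/e_{j-1}$. By (B.1), the conditional probability of $\|y_j\|_1\le w'$ is at most $w'/b^2$ for $1\le w'\le b$. Splitting according to whether $e_j=b$ gives

$$\mathbf E\Big[\frac{\mathbf 1\{\text{(B.3) holds},\ y_j\ne0\}}{e_j}\ \Big|\ x_1,\dots,x_{j-1}\Big]\le\frac{4Q^2}{be_{j-1}}+\frac{1+\log b}{b^2}\lesssim\frac1{be_{j-1}}. \tag{B.4}$$

The last condition in $\mathcal E$ has conditional probability at most $w/b^2\le w/(be_{s-1})$. Applying (B.4) for $j=s-1,\dots,1$ yields $\mathbf P(\mathcal E)\lesssim b^{-s}w/e_0$.

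These relations therefore contribute at most $(p|G|)^s\mathbf P(\mathcal E)\lesssim\xi^{2s}w/e_0$ to the second sum in (B.2). Since $e_0\ge w$ whenever $\mathcal E$ is possible, that bound follows. If $D$ is a singleton, then $e_0=b$. Multiplying by $p$ and summing over singletons gives $\sum_Rp^{|R|}\lesssim\xi^4w$. □

### B.3 Weights on the interactions

We call a set $\{\Gamma\in\mathcal S:\phi_\Gamma(x_i)=\sigma_i,\ 1\le i\le s\}$ a *$t$-slice*, where $0\le s\le t$, $x_i\in G$, and $\sigma_i\in\{\pm1\}$. The next argument adapts the removal of subcodes with small support in Khanna et al. (2024).

**Lemma B.3.** *Let $d=(q+1)^t$, $w\ge1$, and $dw<|\mathcal S|$. There are $Z\subseteq\mathcal S$ with $|Z|\le dw$ and a probability measure $\mu$ on $\mathcal S\setminus Z$ with atoms at most $1/w$, such that every $t$-slice not contained in $Z$ has measure at least $1/\{2d(q+1)\}$.*

*Proof.* The indicator of a slice is a polynomial over $\mathbb Z_2$ of degree at most $t$ in the inner products of $\Gamma$ with a basis of $G$. These polynomials span a space of dimension at most $d$. If each slice in a list contains a label outside all earlier slices, their indicators are linearly independent. Such a list has length at most $d$.

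Start with $Z=\varnothing$. While some slice $V$ has $0<|V\setminus Z|<w$, add it to $Z$. This stops with $|Z|\le dw$.

For $W=w,2w,4w,\dots$, let $U_W$ be the union of the sets $V\setminus Z$ with $W\le|V\setminus Z|<2W$. A greedy subcover uses at most $d$ slices. Hence every nonempty $U_W$ has $w\le|U_W|\le2dW$. At most $q+1$ of these sets are nonempty, and at least one is nonempty because $\mathcal S$ is a slice. The average of their uniform distributions has the stated properties. □

### B.4 The Gram matrix of a thin family

Write $[\![Y]\!]=(\mathbf E\|Y\|^q)^{1/q}$. Taking a maximum of $|G|$ scalar variables costs at most a factor of two in this norm.

Let $Y$ be a sum of independent positive semidefinite matrices of dimension at most $|G|$, each with norm at most $\ell$. The matrix Chernoff inequality (Tropp, 2012) states that

$$\mathbf P(\|Y\|\ge y)\le|G|\,(e\|\mathbf EY\|/y)^{y/\ell},\qquad y\ge e\|\mathbf EY\|.$$

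Integration gives $[\![Y]\!]=O(\|\mathbf EY\|+q\ell)$. We extend this by an induction in the manner of Kim & Vu (2000).

**Lemma B.4.** *Let $\mathcal R$ be $(t,m)$-thin, and let $N(x)$ count its sets with $x\in R\subseteq X$. For fixed positive semidefinite matrices $H_x$ of dimension at most $|G|$,*

$$\Big[\!\Big[\sum_{x\in G}N(x)H_x\Big]\!\Big]\lesssim\frac m{|G|}\Big\|\sum_{x\in G}H_x\Big\|+\max_x\|H_x\|.$$

*Proof.* Suppose positive semidefinite matrices $H_R$, indexed by sets of size $s\le t$, satisfy $\|\sum_{R\supseteq D}p^{|R\setminus D|}H_R\|\le\Delta$ for every $D$, including the empty set. We claim that $[\![\sum_{R\subseteq X}H_R]\!]\lesssim\Delta$.

The case $s=0$ is immediate. For $s\ge1$, split $G$ into $G_1,G_2$ by fair coin flips. Each $R$ has exactly one point in $G_1$ with probability $s2^{-s}$. By the triangle inequality, it suffices to bound $\sum_{x\in X\cap G_1}Y_x$ for each fixed split, where

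$$Y_x=\sum_{R'\subseteq X\cap G_2,\ |R'|=s-1}H_{R'\cup\{x\}}.$$

Condition on $X\cap G_2$ and apply the Chernoff bound. The resulting norm is $\lesssim[\![p\sum_{x\in G_1}Y_x]\!]+\max_x[\![Y_x]\!]$. Both expressions are sums over sets of size $s-1$ that satisfy the hypothesis with the same $\Delta$. Induction proves the claim.

Apply it for each size to $H_R=\mathbf 1\{R\in\mathcal R\}\sum_{x\in R}H_x$. For empty $D$, translation invariance gives the first term in the lemma. For nonempty $D$, (B.2) gives the second. □

**Lemma B.5.** *Let $\mathcal R$ be $(t,\xi w)$-thin, with $1\le w\le b$. Let $\mu$ be a probability measure on $\mathcal S$ with atoms at most $1/w$, and put $\mathbf K(x,y)=\sum_\Gamma\mu(\Gamma)\phi_\Gamma(x)\phi_\Gamma(y)$. With probability $1-o(1)$, the set $X(\mathcal R)$ splits into blocks of size at most $(2J+2)t$ such that $\mathbf K$, restricted to this set, is within $\xi^{1/8}$ of its block diagonal part in operator norm.*

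*Proof.* By orthonormality, both $\|\mathbf K\|$ and the squared length of each row of the full $|G|\times|G|$ matrix are at most $|G|/w$. Put $\vartheta=\xi^{1/4}$, and join $x,y$ when $|\mathbf K(x,y)|\ge\vartheta$. Each point has at most $|G|/(w\vartheta^2)$ neighbors. The blocks are the components of the graph induced on $X(\mathcal R)$.

*Block sizes.* Let $k=2J+2$. If a component has more than $kt$ points, we can choose $R_1,\dots,R_k\in\mathcal R$, all contained in $X$, with the following property. For $i\ge2$, the set $R_i$ contains a point outside $U=R_1\cup\dots\cup R_{i-1}$ that is adjacent to $U$.

Given $U$, sum $p^{|R_i\setminus U|}$ over the possible $R_i$. Those meeting $U$ contribute $\lesssim\xi^2$, by (B.2) with $D=R_i\cap U$. Those disjoint from $U$ contribute

$$\lesssim\frac{|G|}{w\vartheta^2}\cdot\frac{\xi w}{|G|}=\xi^{1/2}.$$

The expected number of such sequences is therefore $\lesssim\xi b\,\xi^{(k-1)/2}=\xi^{1/2}$, which tends to zero.

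*Small entries between independent samples.* Obtain $\widetilde{\mathbf K}$ from $\mathbf K$ by setting entries of absolute value at least $\vartheta$ to zero. The removed entries have absolute row sums at most $|G|/(w\vartheta)$, so $\|\widetilde{\mathbf K}\|\le2|G|/(w\vartheta)$. Let $\mathbf N=\mathrm{diag}(N(x))$. Apply Lemma B.4 to the outer products of the rows of $\widetilde{\mathbf K}$, and then to its squared entries. This gives

$$\mathbf E\|\widetilde{\mathbf K}\mathbf N\widetilde{\mathbf K}\|\lesssim\frac{|G|}w,\qquad \mathbf E\max_y\sum_xN(x)\widetilde{\mathbf K}(x,y)^2\lesssim\xi+\vartheta^2.$$

Let $\mathbf N'$ be an independent copy of $\mathbf N$. Given $\mathbf N$, apply the lemma to the outer products of the columns of $\mathbf N^{1/2}\widetilde{\mathbf K}$. The two bounds above yield

$$\mathbf E\|\mathbf N^{1/2}\widetilde{\mathbf K}\mathbf N'^{1/2}\|^2\lesssim\xi+\vartheta^2\lesssim\vartheta^2. \tag{B.5}$$

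*Decoupling.* Form a matrix $\widehat{\mathbf K}$ indexed by the pairs $(R,x)$ with $R\in\mathcal R$ and $x\in R\subseteq X$. Its entry at $(R,x),(R',y)$ is $\widetilde{\mathbf K}(x,y)$. The restriction of $\widetilde{\mathbf K}$ to $X(\mathcal R)$ is a principal submatrix.

The part with $R\cap R'\ne\varnothing$ has at most $t^2\max_xN(x)$ nonzero entries per row. Lemma B.4 with scalar indicators gives $\mathbf E\max_xN(x)\lesssim1$. This part thus has expected norm $\lesssim\vartheta$.

For the other part, split $G$ randomly as before, and let $\mathbf D_i$ project onto the indices with $R\subseteq G_i$. The part with $R\cap R'=\varnothing$ is the average of $\mathbf D_1\widehat{\mathbf K}\mathbf D_2$ over splits, multiplied on both sides by $\mathrm{diag}(2^{|R|})$. For a fixed split,

$$\|\mathbf D_1\widehat{\mathbf K}\mathbf D_2\|=\|\mathbf N_1^{1/2}\widetilde{\mathbf K}\mathbf N_2^{1/2}\|,$$

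where $\mathbf N_i$ is computed from $X\cap G_i$. These two independent sets can be enlarged to independent copies of $X$, which cannot decrease the norm. By (B.5), this part also has expected norm $\lesssim\vartheta$.

Between different blocks, $\mathbf K$ equals $\widetilde{\mathbf K}$. Removing the diagonal blocks of a matrix at most doubles its norm. Markov's inequality completes the proof. □

### B.5 Proof of Theorem 5.1

Put $w_j=\xi^jb$, so that $w_J=1/\xi$. Let $\mathcal R_1$ consist of all singletons. It is $(1,\xi w_1)$-thin.

Suppose $\mathcal R_j$ is $(t_j,\xi w_j)$-thin, with $j\le J$. Set $t=t_{j+1}=(2J+2)t_j$, and take $\mu_j,Z_j,d$ from Lemma B.3 with $w=w_j$. The atoms of $\mu_j$ are at most $1/w_j\le\xi$, proving (b).

There are finitely many sets of sign vectors of length at most $t$. Choose $Q=Q(t)$ so that each of their orthogonal complements has an integer basis with $\ell_1$ norms at most $Q$. Let $\mathcal R_{j+1}$ contain all $3^iQdw_j$-relations for $0\le i<t$. Since $3^tQdw_j\le b$, Lemma B.2 shows that this family is $(t,\xi^4w_j)$-thin. It is therefore $(t,\xi w_{j+1})$-thin, and the recursion continues.

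With probability $1-o(1)$, the conclusion of Lemma B.5 holds for every $(\mathcal R_j,\mu_j)$. With the same probability, $X(\mathcal R_{J+1})$ is empty, because $\xi^4w_J=\xi^3$. Work on these events, and fix $x\in X(\mathcal R_j)\setminus X(\mathcal R_{j+1})$.

**Eigenvalues within blocks.** The Gram matrix of a block is $\sum_\sigma\mu_j(V_\sigma)\sigma\sigma^\top$, where $V_\sigma$ is the slice of labels taking the sign pattern $\sigma$ on the block. Every nonzero weight is at least $1/\{2d(q+1)\}$, and only boundedly many sets of patterns are possible. All nonzero eigenvalues are therefore at least $2\kappa$, for some $\kappa=(\log b)^{-O(1)}$.

**Null vectors vanish at $x$.** Suppose a null vector of the block containing $x$ is nonzero at $x$. Then there is an integer null vector $a$ with $a_x\ne0$ and $\|a\|_1\le Q$. The sum $\sum_ya_y\phi(y)$ vanishes on every slice $V_\sigma$ of positive weight. It is supported in $Z_j$, so its $\ell_1$ norm is at most $w=Qdw_j$.

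Discard the zero coefficients. If a nonempty proper partial sum has norm at most $2w$, both it and its complement have norm at most $3w$. Keep the one containing $x$, and replace $w$ by $3w$. This process ends in fewer than $t$ steps. It cannot end at a singleton, since $|\mathcal S|>b$. It produces a set of $\mathcal R_{j+1}$ inside $X$ containing $x$, a contradiction.

**Distance from the other points.** Let $a$ be any real vector on $X(\mathcal R_j)$ with $a_x=1$. Project each of its blocks onto the range of the corresponding Gram matrix. This changes neither $a_x$ nor the sum $\sum_ya_y\phi(y)$ in $L^2(\mu_j)$. After projection,

$$a^\top\mathbf Ka\ge(2\kappa-\xi^{1/8})\|a\|_2^2\ge\kappa.$$

Give each $x\in X$ the least level $j$ for which $x\notin X(\mathcal R_{j+1})$. All points of level at least $j$ lie in $X(\mathcal R_j)$, so $X$ is $\kappa$-peelable.

Finally, let $n_0=\lfloor\xi^2b\rfloor$. We have $|X|\ge n_0$ with probability $1-o(1)$, and a random $n_0$-subset of $X$ is then a uniform $n_0$-subset of $G$. Independent uniform points have a repetition with probability at most $n_0^2/|G|\le\xi^4$. This proves (c). □

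### B.6 Proof of Corollary 5.2

Let $\mathcal K$ attain (3.3). The difference of the two rows in a matched pair is supported on $\mathcal S\setminus\mathcal K$. Thus $u_{\mathcal K}$ disjoint matched pairs force a linear dependence. Apply (A.2) with every $s_k=1$ and $\rho=1$, together with (A.3). For large $c_4$, this many pairs occur with probability at least $0.9$.

Conversely, peelable rows are linearly independent. In a linear relation, a row of least level with nonzero coefficient would lie in the span from which it is separated. Apply Theorem 5.1 with $2/(J+1)<\varepsilon$. □

## C PROOF OF THEOREM 5.3

Choose $J\ge3$ with $3/(J+1)<\varepsilon$, so that $\nu^{1-\varepsilon}\le\xi^3b$ for large $\nu$. Take $G,\mu_1,\dots,\mu_J,\kappa$ from Theorem 5.1, and put

$$\gamma=\xi^{1/(12J)},\quad \varsigma_j=\gamma^{3j-3},\quad \ell_j=\gamma\varsigma_j,\quad \eta=\gamma^{3J}=\xi^{1/4},\quad \Lambda=\gamma/\eta,\quad k=48J(J+1).$$

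Then $\gamma^{k/2}=b^{-2}$, and $\kappa\ge\gamma$ for large $\nu$. With independent standard normal coefficients $\theta_{j\Gamma}$, define

$$F_j(x)=\sum_{\Gamma\in\mathcal S}\sqrt{\mu_j(\Gamma)}\,\theta_{j\Gamma}\phi_\Gamma(x),\qquad f=\sum_{j=1}^J\varsigma_jF_j.$$

The function $f$ is spanned by $\mathcal S$ and almost surely has no zero.

### C.1 Labeling rules

Choose polynomials $P_0,\dots,P_k$ with $\int_1^2y^iP_m(y)\,dy=\mathbf 1\{i=m\}$ for $0\le i,m\le k$, and set them to zero outside $[1,2]$. For an integrable function $\zeta$ with bounded support, define

$$(\mathcal M_j\zeta)(s)=\frac1{\ell_j}\sum_{m=0}^kP_m(s/\ell_j)\int\zeta(y)(y/\ell_j)^m\,dy.$$

The moments of $\zeta-\mathcal M_j\zeta$ vanish through order $k$. Suppose that

$$\int\zeta=0,\qquad \int|\zeta|\le2,\qquad \mathrm{supp}\,\zeta\subseteq[-2\gamma\ell_j,2\gamma\ell_j]. \tag{C.1}$$

With $c_0=4\sum_m\|P_m\|_\infty$, we then have

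$$|\mathcal M_j\zeta|\le\beta_j:=c_0\gamma\ell_j^{-1}\mathbf 1_{[\ell_j,2\ell_j]}. \tag{C.2}$$

The two hypotheses will use the weights

$$\psi_0(s)=\frac{\mathbf 1\{0<s\le\eta\}}{2\eta},\qquad \psi_1(s)=\frac{1+\tanh(\Lambda s)}{4\eta}\mathbf 1\{|s|\le\eta\}.$$

Each has integral $1/2$. For $z\in\mathbb R^J$ and $j\le J$, let $s_j=\sum_{l\le j}\varsigma_lz_l$ and $\omega_j=\psi_0+\sum_{l=j}^J\beta_l$. Set

$$\zeta_j(s)=\omega_{j+1}(s+\varsigma_{j+1}z_{j+1})-\omega_{j+1}(s)\quad(j<J),\qquad \zeta_J=\psi_1-\psi_0.$$

For $j<J$, the function $\omega_{j+1}$ has integral at most one and support in $[0,\gamma\ell_j]$. If $|z_{j+1}|\le1/\gamma$, the shift is at most $\gamma\ell_j$, so $\zeta_j$ satisfies (C.1). So does $\zeta_J$, since $\eta=\gamma^2\ell_J$.

With the conventions $\omega_{J+1}=\psi_1$ and $s_{J+1}=s_J$, define

$$W_j(z)=\omega_j(s_j)+\sum_{l<j}(\beta_l-\mathcal M_l\zeta_l)(s_l),\qquad 1\le j\le J+1.$$

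The function $W_j$ depends only on the first $\min\{j,J\}$ coordinates. When these lie in $[-1/\gamma,1/\gamma]$, (C.2) gives $0\le W_j\le1/\eta$. Subtraction gives the identity

$$W_{j+1}(z)-W_j(z)=(\zeta_j-\mathcal M_j\zeta_j)(s_j),\qquad 1\le j\le J. \tag{C.3}$$

*Rule $j$* acts on a point $x$ through $z=(F_1(x),\dots,F_J(x))$. It discards $x$ if one of the first $\min\{j,J\}$ coordinates exceeds $1/\gamma$ in absolute value. Otherwise, it assigns each label $a\in\{\pm1\}$ with probability $\eta W_j(az)/2$, and discards $x$ with the remaining probability. Given the fields, different points are treated independently.

### C.2 The last two rules are indistinguishable

**Lemma C.1.** *Fix a $\kappa$-peelable list of at most $b$ points. After averaging over the fields, the joint outcomes under rules $J$ and $J+1$ have total variation distance $o(1)$.*

*Proof.* Start with rule $i\in\{J,J+1\}$ at every point. In increasing order of level, replace the rule at each point by the rule numbered by its level. The final law does not depend on $i$. It suffices to show that each replacement costs $O(b^{-2})$.

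Consider a point $x$ of level $j$. Let $\mathcal F$ be generated by the fields $F_l$, $l\ne j$, and by the values of $F_j$ at the other points of level at least $j$. Points of lower level already use rules that do not involve $F_j$. Given $\mathcal F$, the other outcomes are therefore independent of the outcome at $x$, and their law is unaffected by the replacement. We need only compare the two conditional probabilities of each label at $x$. By symmetry, take $a=1$.

By (C.3), the difference of the label probabilities given all fields is

$$\frac\eta2\sum_{l=j}^{i-1}(\zeta_l-\mathcal M_l\zeta_l)(s_l), \tag{C.4}$$

provided that $\|z\|_\infty\le1/\gamma$. The $\mathcal F$-measurable event that some $|z_l|>1/\gamma$ with $l\ne j$ has probability $O(e^{-1/(2\gamma^2)})$. Outside this event, the functions $\zeta_l$, $l\ge j$, are fixed given $\mathcal F$, and (C.4) is bounded by a constant for all $z_j$. Ignoring the restriction on $z_j$ thus adds an expected error of the same order.

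Peelability gives $\mathrm{Var}(z_j\mid\mathcal F)\ge\kappa\ge\gamma$. For $l\ge j$, the conditional law of $s_l$ is therefore normal with standard deviation at least $\varsigma_j\sqrt\gamma$. The derivative of order $k+1$ of its density is $O\{(\varsigma_j\sqrt\gamma)^{-k-2}\}$.

The function $\zeta_l-\mathcal M_l\zeta_l$ has vanishing moments through order $k$, has $L^1$ norm at most three, and is supported in $[-2\gamma\varsigma_j,2\gamma\varsigma_j]$. Taylor expansion of the density at zero bounds the conditional mean of (C.4) by

$$O\big\{\eta(\gamma\varsigma_j)^{k+1}(\varsigma_j\sqrt\gamma)^{-k-2}\big\}=O(\gamma^{k/2})=O(b^{-2}),$$

where we used $\eta\le\varsigma_j$. □

### C.3 The two priors

Given the fields, propose a uniform point of $G$ and apply rule $J$ or $J+1$. With probability $1-o(1)$, all fields are bounded by $1/\gamma$ on all of $G$, since $|G|=b^{O(1)}$. On this event, $|f(x)-s_l|\le2\gamma\ell_l$. A nonzero term involving $\beta_l$ or $\mathcal M_l\zeta_l$ for label $a$ then requires $af(x)\ge\ell_J/2>\eta$. Retained points are consequently of two kinds.

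- *Inner points* have $|f(x)|\le\eta$ and are retained with probability $1/4$. Their label is $\mathrm{sign}f(x)$ under rule $J$. It has mean $\tanh\{\Lambda f(x)\}$ under rule $J+1$.
- *Outer points* have $|f(x)|\ge\ell_J/2$. Their label is $\mathrm{sign}f(x)$ under both rules.

We show that inner points carry almost all the retained mass. Each $f(x)$ is centered normal with variance in $[1,2]$. The expected fraction of points with $|f(x)|\le\eta$ therefore lies between $0.55\eta$ and $\eta$.

Gebelein's inequality (Gebelein, 1941) states that functions of two jointly normal variables have absolute correlation at most that of the variables. The correlation of $f(x)$ and $f(y)$ is $\sum_\Gamma\mu(\Gamma)\phi_\Gamma(x)\phi_\Gamma(y)$, where $\mu$ is a mixture of the $\mu_j$. By Theorem 5.1(a) and (b), its mean square over $G^2$ is at most $\xi$. The inner fraction thus has variance at most $\eta\sqrt\xi=\eta^3$. It exceeds $\eta/2$ with probability $1-o(1)$.

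Each $s_l$ has density at most one, and $\int\beta_l=c_0\gamma$. The expected probability of proposing and retaining an outer point is therefore $O(\eta\gamma)$. Hence there is an event $\mathcal E$ of probability $1-o(1)$ on which the fields are bounded as above and both rules satisfy

$$\text{retained inner mass}\ge\eta/8,\qquad \text{retained outer mass}\le\eta\sqrt\gamma. \tag{C.5}$$

Draw the fields conditionally on $\mathcal E$. For the first prior, let $\boldsymbol B$ have the law of a point retained by rule $J$, and set $A=\mathrm{sign}f(\boldsymbol B)$. This is exactly the law of the retained point and its label, and it satisfies (a).

For the second prior, let $\boldsymbol B$ have the law of a point retained by rule $J+1$, and let $A$ have conditional mean $\tanh\{\Lambda f(\boldsymbol B)\}$. This law satisfies (3.1). On outer points $\Lambda|f|\ge1/(2\gamma)$, so it is within $e^{-1/\gamma}$ of the law of the retained point and its label. On inner points $\Lambda|f|\le\gamma$. Thus (C.5) gives $\mathbf Ev(\boldsymbol B)\ge(1-8\sqrt\gamma)(1-\gamma^2)$, proving (b).

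Finally, use an infinite sequence of independent proposals. Given the fields, the retained pairs are independent and identically distributed. By Theorem 5.1 and Lemma C.1, the first $n_0=\lfloor\xi^2b\rfloor$ proposals and their outcomes have total variation distance $o(1)$ under the two rules. Conditioning on $\mathcal E$ adds $o(1)$.

Since $\eta n_0/(\xi^3b)\to\infty$, the first $n\le\xi^3b$ retained pairs occur among these proposals with probability $1-o(1)$. Changing the outer labels in the second prior adds at most $ne^{-1/\gamma}=o(1)$. This proves (c). □
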